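\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Min}{\operatorname{Min}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Err}{\operatorname{Err}}

\title{Subspace Optimization for Quasar-Convex Problems with Inexact Gradient: the Exact Noise Level and the Optimal Complexity below It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Subspace Optimization below the Noise Level}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
For smooth $\gamma$-quasar-convex functions with gradient error $\delta$, the known estimates for Sequential Subspace Optimization (SESOP) stall at a level of order $\delta R/\gamma$, where $R$ bounds the initial distance to the solution. We give a variant of SESOP that reaches the level $\delta R/\gamma$ itself after a dimension-free number of iterations. Two further variants, one deterministic and one randomized, replace this level by a term of order $(\delta R/\gamma)\sqrt{n/k}$ after $k$ steps in $\R^n$. None of the methods needs the parameters of the problem. We also prove lower bounds for methods that see the objective on whole low-dimensional subspaces. In high dimension they determine the deterministic complexity up to absolute constants for every noise level. This complexity jumps from dimension-free to linear in $n$ exactly at the accuracy $\delta R/\gamma$.
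\end{abstract}

\section*{Introduction}

A bounded error in the gradient usually limits the accuracy that a gradient method can guarantee. Subspace methods have a second source of information, namely the objective on the subspaces over which they minimize. We ask how much this information is worth. Consider the minimization of $f:\R^n\to\R$ with an inexact gradient $g$, where
\begin{equation}\label{setting}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \|g(x)-\nabla f(x)\|\le\delta\qquad\forall x,y\in\R^n .
\end{equation}
Let $f$ be $\gamma$-quasar-convex with respect to a minimizer $x^*$, and let $\|x_0-x^*\|\le R$ with $R>0$. The SESOP method \cite{NZ} was analyzed on this class in \cite{GG} for $\delta=0$. The main theorem of Kuruzov and Stonyakin \cite[Theorem 1]{KS} is the estimate
\begin{equation}\label{old}
f(x_k)-f^*\le\frac{8LR^2}{\gamma^2k^2}+4\Big(\frac R\gamma+17\Big)\delta .
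\end{equation}
For exactly solved subproblems, their Theorem 2 states it with the second term $(R/\gamma+10)\delta$.

Their later work \cite{KS2} bounds the cost of convex subproblems, and still requires $\delta=O(\gamma\varepsilon/R)$ for accuracy $\varepsilon$. A non-vanishing term also appears for accelerated methods on convex functions \cite{Vasin}, while the recent quasar-convex analysis \cite{KA} concerns an unbiased oracle. Lower bounds are known for exact first-order methods on quasar-convex functions \cite{HSS}, and for methods that use only values of a smooth convex function \cite{Wu,Dorn}. They are not stated for an oracle that combines an inexact gradient with subspace minimization.

We count calls of two kinds. Fix an integer $r$ with $3\le r\le n$.
\begin{itemize}
\item A \emph{gradient call} at a point $x$ returns $g(x)$.
\item A \emph{subspace call} for a linear subspace $V$ with $\dim V\le r$ returns the restriction of $f$ to $x_0+V$.
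\end{itemize}
The restriction is the objective of the auxiliary problem of SESOP. It determines the minimizers on $x_0+V$, as well as the values there and the derivatives along $V$. An iteration in \cite{KS} makes one call of each kind with $r=3$. Exact derivatives of the auxiliary problem are used explicitly in \cite[Theorem 4.1]{KS2}.

Our first result replaces \eqref{old} by $2LR^2/(\gamma^2k^2)+\delta R/\gamma$, and shows that the first term can be dropped after $O(\sqrt{LR/(\gamma\delta)})$ iterations. We then remove the non-vanishing term. For example, a randomized variant with three calls per iteration satisfies
$$
\E f(x_k)-f^*\le\frac{2LR^2}{\gamma^2k^2}+\frac{2\delta R}{\gamma}\sqrt{\frac nk}.
$$
Finally, put $K=\gamma^{-1}\sqrt{LR^2/\varepsilon}$. For $\varepsilon\lesssim LR^2$ and $n\gtrsim rK^3\ln n$, we prove that the optimal number of calls of a deterministic method is
\begin{equation}\label{main}
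N(\varepsilon)\asymp
\begin{cases}
K, & \varepsilon\ge\delta R/\gamma,\\[2pt]
\dfrac nr\,\min\Big\{\Big(\dfrac{\delta R}{\gamma\varepsilon}\Big)^2,\,K\Big\}, & \varepsilon<\delta R/\gamma .
\end{cases}
\end{equation}
The symbols $\asymp,\lesssim,\gtrsim$ hide absolute constants only. The boundary between the two cases is exact.

There are three main sections. Section \ref{s1} shows how to reach the level $\delta R/\gamma$ (Theorem \ref{t1}). Section \ref{s2} goes below it (Theorems \ref{t2} and \ref{t3}). Section \ref{s3} gives the lower bounds (Theorem \ref{t4}) and derives \eqref{main} (Theorem \ref{t5}). Technical proofs are in the appendices.

We use the following definition \cite{Hardt,HSS} and notation.

\begin{definition}
Let $\gamma\in(0,1]$. A differentiable function $f$ with minimal value $f^*=f(x^*)$ is $\gamma$-quasar-convex with respect to $x^*$ if $\langle\nabla f(x),x-x^*\rangle\ge\gamma(f(x)-f^*)$ for all $x$.
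\end{definition}

The norm is Euclidean, $\Pi_V$ is the orthogonal projection onto $V$, and $v=x_0-x^*$. We write $\Min(d_1,\dots,d_j)$ for any minimizer of $f$ on $x_0+\Span\{d_1,\dots,d_j\}$. As in \cite{KS}, such minimizers are assumed to exist; bounded level sets suffice. At $x=\Min(d_1,\dots,d_j)$ the gradient is orthogonal to this span, which contains $x-x_0$. Hence
\begin{equation}\label{orth}
\nabla f(x)\perp d_1,\dots,d_j,\qquad \gamma(f(x)-f^*)\le\langle\nabla f(x),v\rangle .
\end{equation}
The inequality also holds at $x_0$. For every point $x$ and subspace $V$, the step $-\Pi_V\nabla f(x)/L$ shows that
\begin{equation}\label{desc}
\|\Pi_V\nabla f(x)\|^2\le 2L\Big(f(x)-\inf_{x+V}f\Big).
\end{equation}

\section{Subspace Optimization Method Reaching the Noise Level}\label{s1}

Algorithm \ref{a1} has the same cost per iteration as the method of \cite{KS}. The difference is in the accumulated direction: each inexact gradient is made orthogonal to it and normalized before being added.

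For convex functions and exact gradients, Richt\'arik and Mahran \cite[Theorem 2.1]{RM} analyzed a sum of normalized gradients, and the derivation of \eqref{first} below follows their use of Jensen's inequality. We add the orthogonalization and the last term of \eqref{key}, which makes the method reach $\delta R/\gamma$ in finitely many steps.

\begin{algorithm}
\caption{SESOP with orthogonalized inexact gradients}\label{a1}
\begin{algorithmic}[1]
\REQUIRE $f$, $g$, initial point $x_0$, number of iterations $T$.
\STATE $s_0\leftarrow0$
\FOR{$k=0,\dots,T-1$}
\STATE $\hat g_k\leftarrow g(x_k)-\Pi_{\Span\{s_k\}}g(x_k)$
\STATE $q_k\leftarrow\hat g_k/\|\hat g_k\|$ (or $0$ if $\hat g_k=0$), \quad $s_{k+1}\leftarrow s_k+q_k$
\STATE $x_{k+1}\leftarrow\Min(x_k-x_0,\,s_k,\,g(x_k))$
\ENDFOR
\RETURN $x_T$
\end{algorithmic}
\end{algorithm}

Put $\eta_k=f(x_k)-f^*-\delta R/\gamma$, $\Delta_k=\eta_k-\eta_{k+1}\ge0$ and $X_k=\langle s_k,v\rangle$.

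\begin{lemma}\label{l1}
If $\eta_T>0$, then for all $k<T$ we have $\|s_{k+1}\|^2=k+1$ and
\begin{equation}\label{key}
\sqrt{2L\Delta_k}\,(X_{k+1}-X_k)\ge\gamma\eta_k+\frac{\delta X_{k+1}^2}{2R(k+1)} .
\end{equation}
In particular, $\Delta_k>0$ and $X_{k+1}>X_k$.
\end{lemma}

\begin{proof}
Write $\nabla_k=\nabla f(x_k)$. For $k\ge1$ the vector $s_k$ lies in the span that defines $x_k$, and $s_0=0$. So \eqref{orth} gives
\begin{equation}\label{l1a}
\nabla_k\perp s_k,\qquad \gamma\eta_k+\delta R\le\langle\nabla_k,v\rangle .
\end{equation}
Since $\eta_k\ge\eta_T>0$, it follows that $\|\nabla_k\|>\delta$. The projection onto $s_k^\perp$ fixes $\nabla_k$, so $\|\hat g_k-\nabla_k\|\le\delta$. Therefore $\langle\nabla_k,\hat g_k\rangle>0$. Thus $q_k$ is a unit vector orthogonal to $s_k$, and $\pi_k:=\langle\nabla_k,q_k\rangle>0$. By induction, $\|s_{k+1}\|^2=k+1$.

Let $\rho_k=\nabla_k-\pi_kq_k$. Its norm is the distance from $\nabla_k$ to $\Span\{\hat g_k\}$, so $\|\rho_k\|\le\delta$. It is orthogonal to $q_k$ and $s_k$, hence to $s_{k+1}$. Only the component of $v$ orthogonal to $s_{k+1}$ contributes to $\langle\rho_k,v\rangle$, and so
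$$
\langle\rho_k,v\rangle\le\delta\sqrt{R^2-\frac{X_{k+1}^2}{k+1}}\le\delta R-\frac{\delta X_{k+1}^2}{2R(k+1)} .
$$
Substitute $\langle\nabla_k,v\rangle=\pi_k(X_{k+1}-X_k)+\langle\rho_k,v\rangle$ into \eqref{l1a}. This gives \eqref{key} with $\pi_k$ in place of $\sqrt{2L\Delta_k}$, and in particular $X_{k+1}>X_k$. The line $x_k+\Span\{q_k\}$ lies in the set over which $x_{k+1}$ is optimal, so $\pi_k^2\le2L\Delta_k$ by \eqref{desc}. \qed
\end{proof}

\begin{theorem}\label{t1}
Let $f$ be $\gamma$-quasar-convex with respect to $x^*$, let $\|x_0-x^*\|\le R$, and let \eqref{setting} hold. Then Algorithm \ref{a1} satisfies
\begin{equation}\label{t1a}
f(x_T)-f^*\le\frac{2LR^2}{\gamma^2T^2}+\frac{\delta R}{\gamma}\qquad\text{for all }T\ge1 .
\end{equation}
If $\delta>0$, then moreover
\begin{equation}\label{t1b}
f(x_T)-f^*\le\frac{\delta R}{\gamma}\qquad\text{for all }T\ge2\Big\lceil\sqrt{8LR/(\gamma\delta)}\,\Big\rceil .
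\end{equation}
\end{theorem}

\begin{proof}
For positive numbers $b_1,\dots,b_j$, Jensen's inequality gives
\begin{equation}\label{jensen}
\sum_ib_i^{-1/2}\ge j^{3/2}\Big(\sum_ib_i\Big)^{-1/2}.
\end{equation}
Suppose that $\eta_T>0$, and let $1\le j\le T$. We have
$$
\sum_{k<j}\frac{\Delta_k}{\eta_k^2}\le\sum_{k<j}\Big(\frac1{\eta_{k+1}}-\frac1{\eta_k}\Big)\le\frac1{\eta_j}.
$$
Keeping only the first term on the right of \eqref{key} and using \eqref{jensen}, we get
\begin{equation}\label{first}
X_j\ge\frac{\gamma}{\sqrt{2L}}\sum_{k<j}\frac{\eta_k}{\sqrt{\Delta_k}}\ge\gamma j^{3/2}\sqrt{\frac{\eta_j}{2L}} .
\end{equation}
Since $X_T\le R\sqrt T$, the case $j=T$ proves \eqref{t1a}.

Now suppose that $\eta_{2j}>0$. For $j\le k<2j$, keep only the second term on the right of \eqref{key}:
$$
\frac1{X_k}-\frac1{X_{k+1}}\ge\frac{X_{k+1}-X_k}{X_{k+1}^2}\ge\frac{\delta}{4Rj\sqrt{2L\Delta_k}} .
$$
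The sum of these $\Delta_k$ is less than $\eta_j$. Summation and \eqref{jensen} give
$$
\frac1{X_j}>\frac{\delta\sqrt j}{4R\sqrt{2L\eta_j}} .
$$
Multiplying this by \eqref{first} cancels both $X_j$ and $\eta_j$, and leaves $j^2<8LR/(\gamma\delta)$. Hence $\eta_{2j}\le0$ for $j=\lceil\sqrt{8LR/(\gamma\delta)}\rceil$. Since $\eta_k$ is non-increasing, \eqref{t1b} follows. \qed
\end{proof}

\section{Subspace Optimization Methods below the Noise Level}\label{s2}

A subspace call for the span of $x-x_0$ and $r-1$ coordinate vectors gives $r-1$ partial derivatives at $x$. An exact gradient therefore costs at most
$$
\ell=\lceil n/(r-1)\rceil
$$
calls. Algorithm \ref{a2} pays this price only at selected points. It first uses $g$ to find a point where the true gradient is small, so that the accumulated direction grows slowly.

\begin{algorithm}
\caption{SESOP with occasional gradient recovery}\label{a2}
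\begin{algorithmic}[1]
\REQUIRE $f$, $g$, initial point $x_0$, number of stages $m$.
\STATE $y_1\leftarrow$ the output of Algorithm \ref{a1} with $T=\ell$, \quad $z_1\leftarrow0$
\FOR{$t=1,\dots,m$}
\STATE $u_0\leftarrow\Min(y_t-x_0,\,z_t)$
\STATE $u_{i+1}\leftarrow\Min(u_i-x_0,\,z_t,\,g(u_i))$ for $i=0,\dots,\ell-1$
\STATE $w_t\leftarrow u_i$, where $i\in\{0,\dots,\ell-1\}$ minimizes $f(u_i)-f(u_{i+1})$
\STATE Find $\nabla f(w_t)$ with $\ell$ subspace calls, \quad $z_{t+1}\leftarrow z_t+t\nabla f(w_t)$
\STATE $y_{t+1}\leftarrow\Min(u_\ell-x_0,\,w_t-x_0,\,\nabla f(w_t))$
\ENDFOR
\RETURN $y_{m+1}$
\end{algorithmic}
\end{algorithm}

The next lemma is a form of the summation argument for SESOP in \cite{NZ,GG,KS}. Its proof is in Appendix \ref{appA}.

\begin{lemma}\label{l2}
Let $b_1\ge\dots\ge b_{m+1}\ge0$, $B>0$ and $D\ge0$. If
$$
\Big(\sum_{t=1}^mtb_t\Big)^2\le2B\sum_{t=1}^mt^2(b_t-b_{t+1})+D^2m^3,
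$$
then $b_{m+1}\le2B/m^2+2D/\sqrt m$.
\end{lemma}

\begin{theorem}\label{t2}
Under the assumptions of Theorem \ref{t1}, Algorithm \ref{a2} makes at most $2\ell+m(3\ell+2)$ calls, and
\begin{equation}\label{t2a}
f(y_{m+1})-f^*\le\min\Big\{\frac{16LR^2}{\gamma^2\ell m^2}+\frac{2\delta R}{\gamma\sqrt m},\ \frac{2LR^2}{\gamma^2m^2}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Line 1 makes $2\ell$ calls, and each stage makes $1+2\ell+\ell+1$. Put $\alpha_t=f(y_t)-f^*$, $b_t=f(w_t)-f^*$, $b_{m+1}=\alpha_{m+1}$ and $G_t=\|\nabla f(w_t)\|$. By construction $\alpha_t\ge b_t\ge\alpha_{t+1}$. By \eqref{orth} we have $\nabla f(w_t)\perp z_t$, and hence
\begin{equation}\label{t2b}
\gamma\sum_{t=1}^mtb_t\le\langle z_{m+1},v\rangle\le R\Big(\sum_{t=1}^mt^2G_t^2\Big)^{1/2}.
\end{equation}
Line 7 and \eqref{desc} give $G_t^2\le2L(b_t-\alpha_{t+1})\le2L(b_t-b_{t+1})$. Lemma \ref{l2} with $B=LR^2/\gamma^2$ and $D=0$ proves the second bound in \eqref{t2a}.

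For the first bound, note that the $\ell$ decreases in line 5 sum to at most $\alpha_t-\alpha_{t+1}$. The distance from $\nabla f(w_t)$ to $\Span\{g(w_t)\}$ is at most $\delta$. Applying \eqref{desc} to this line, we obtain
$$
G_t^2\le\delta^2+\frac{2L}{\ell}(\alpha_t-\alpha_{t+1}).
$$
Let $S=\sum_{t=1}^mt\alpha_{t+1}$, $B=LR^2/(\gamma^2\ell)$ and $D=\delta R/\gamma$. Summation by parts gives
$$
\sum_{t=1}^mt^2(\alpha_t-\alpha_{t+1})\le\alpha_1+\sum_{t=1}^{m-1}(2t+1)\alpha_{t+1}\le\alpha_1+3S .
$$
So \eqref{t2b} implies $S^2\le2B(\alpha_1+3S)+D^2m^3$. If $S\ge\alpha_1$, then $S^2\le8BS+D^2m^3$, and thus $S\le8B+Dm^{3/2}$. If $S<\alpha_1$, the same bound holds, because $\alpha_1\le2B+D$ by \eqref{t1a}. It remains to use $\alpha_{m+1}\le2S/m^2$. \qed
\end{proof}

For $r=3$ and $k\asymp nm$ calls, the first bound in \eqref{t2a} has the order $nLR^2/(\gamma^2k^2)+(\delta R/\gamma)\sqrt{n/k}$. Randomization removes the factor $n$ from the first term. Algorithm \ref{a3} corrects $g$ along one random coordinate vector $e_i$. Unbiased corrections of a surrogate gradient are known in gradient-free optimization \cite{Cheng,RQM}. Here we combine one with \eqref{orth}, so that neither convexity nor step sizes are needed.

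\begin{algorithm}
\caption{SESOP with a random correction}\label{a3}
\begin{algorithmic}[1]
\REQUIRE $f$, $g$, initial point $x_0$, number of iterations $T$.
\STATE $z_0\leftarrow0$
\FOR{$k=0,\dots,T-1$}
\STATE Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past
\STATE $p_k\leftarrow\Pi_{\Span\{g(x_k)\}}\nabla f(x_k)$, \quad $d_k\leftarrow\Pi_{\Span\{g(x_k),e_i\}}\nabla f(x_k)$
\STATE $\tilde g_k\leftarrow p_k+n\langle d_k-p_k,e_i\rangle e_i$, \quad $z_{k+1}\leftarrow z_k+(k+1)\tilde g_k$
\STATE $x_{k+1}\leftarrow\Min(x_k-x_0,\,z_{k+1},\,d_k)$
\ENDFOR
\RETURN $x_T$
\end{algorithmic}
\end{algorithm}

Both projections in line 4 come from one subspace call for $\Span\{x_k-x_0,g(x_k),e_i\}$. An iteration thus makes three calls, and $r=3$ suffices.

\begin{theorem}\label{t3}
Under the assumptions of Theorem \ref{t1}, Algorithm \ref{a3} satisfies, for all $T\ge1$,
$$
\E f(x_T)-f^*\le\min\Big\{\frac{2LR^2}{\gamma^2T^2}+\frac{2\delta R}{\gamma}\sqrt{\frac nT},\ \frac{2n^2LR^2}{\gamma^2T^2}\Big\}.
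$$
\end{theorem}

\begin{proof}
Let $\E_k$ be the expectation over the index drawn at iteration $k$. Put $\Delta_k=f(x_k)-f(x_{k+1})$ and $\rho_k=\nabla f(x_k)-p_k$. Then $\rho_k\perp p_k$ and $\|\rho_k\|\le\delta$. The vector $d_k-p_k$ is the projection of $\rho_k$ onto $\Span\{g(x_k),e_i\}$. It is orthogonal to $p_k$, and its $i$-th coordinate equals that of $\rho_k$. Together with \eqref{desc}, this gives
\begin{gather*}
\E_k\tilde g_k=\nabla f(x_k),\qquad \E_k\|\tilde g_k\|^2=\|p_k\|^2+n\|\rho_k\|^2,\\
2L\,\E_k\Delta_k\ge\E_k\|d_k\|^2\ge\|p_k\|^2+\|\rho_k\|^2/n .
\end{gather*}
Consequently
$$
\E\|\tilde g_k\|^2\le\min\{2L\,\E\Delta_k+n\delta^2,\ 2n^2L\,\E\Delta_k\}.
$$
By \eqref{orth}, $\E_k\langle z_k,\tilde g_k\rangle=0$. With $b_t=\E f(x_{t-1})-f^*$ we therefore have
$$
\gamma\sum_{t=1}^Ttb_t\le\E\langle z_T,v\rangle\le R\big(\E\|z_T\|^2\big)^{1/2}=R\Big(\sum_{t=1}^Tt^2\,\E\|\tilde g_{t-1}\|^2\Big)^{1/2}.
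$$
Apply Lemma \ref{l2} with $(B,D)=(LR^2/\gamma^2,\ \sqrt n\,\delta R/\gamma)$, and then with $(B,D)=(n^2LR^2/\gamma^2,\ 0)$. \qed
\end{proof}

\begin{remark}
Theorems \ref{t1}--\ref{t3} do not require the dimension to be large, and the algorithms do not use $L$, $R$, $\gamma$ or $\delta$. The second bounds in Theorems \ref{t2} and \ref{t3} are the usual rates of accelerated gradient-free methods. The improvement is in the first bounds.
\end{remark}

\section{Lower Bounds and Optimal Complexity}\label{s3}

Fix $n,r,L,R,\gamma,\delta$. Call a pair $(f,g)$ \emph{admissible} if it satisfies the assumptions of Theorem \ref{t1} and $f$ has bounded level sets. A method may know all these parameters, choose its calls adaptively, and output any point $\hat x\in\R^n$. Define
$$
\Err(N)=\inf\ \sup_{(f,g)\text{ admissible}}\big(f(\hat x)-f^*\big),
$$
where the infimum is over deterministic methods with at most $N$ calls. Let $N(\varepsilon)$ be the least $N$ with $\Err(N)\le\varepsilon$.

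\begin{theorem}\label{t4}
The following statements hold with $c=2^{-30}$ and $C=10^7$.
\begin{itemize}
\item[(i)] If $rN+1<n$, then $\Err(N)\ge\min\{\delta R/\gamma,\ LR^2/6\}$.
\item[(ii)] If $n\ge(r+2)(N+1)$, then $\Err(N)\ge cLR^2/(1+\gamma N)^2$.
\item[(iii)] If $m\ge1$ is an integer, $n\ge Crm(1+\gamma m)^2\ln n$ and $N<m\lfloor n/(4r)\rfloor$, then
$$
\Err(N)\ge c\,\min\Big\{\frac{\delta R}{\gamma\sqrt m},\ \frac{LR^2}{(1+\gamma m)^2}\Big\}.
$$
\item[(iv)] Let $\delta\le2^{-12}\gamma LR$ and $0<\beta\le1/6$. For every randomized method with at most $N$ calls there is an admissible pair on which $f(\hat x)-f^*\ge(1-3\beta)\delta R/\gamma$ with probability at least $1-(rN+1)/(\beta^2n)$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{appC}. Combined with Sections \ref{s1} and \ref{s2}, it gives our main result.

\begin{theorem}\label{t5}
\textup{(a)} If $0<\delta\le\gamma LR/6$ and $4\lceil\sqrt{8LR/(\gamma\delta)}\rceil\le N\le(n-2)/r$, then
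$$
\Err(N)=\delta R/\gamma .
$$
\textup{(b)} There is an absolute constant $c_0>0$ such that \eqref{main} holds for all $\delta\ge0$ and $\gamma\in(0,1]$, whenever $0<\varepsilon\le c_0LR^2$ and $n\ge4CrK^3\ln n$.
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{t1b} and Theorem \ref{t4}(i), since an iteration of Algorithm \ref{a1} makes two calls.

For (b), take $\kappa=c^2/4$ and $c_0=\kappa^2$. Then $\gamma K\ge1/\kappa$. For $0\le m\le\kappa K$ we have $1+\gamma m\le2\kappa\gamma K$, and so
\begin{equation}\label{t5a}
\frac{cLR^2}{(1+\gamma m)^2}\ge\frac{c\varepsilon}{4\kappa^2}>\varepsilon .
\end{equation}

Let $\varepsilon\ge\delta R/\gamma$. Algorithm \ref{a1} with $T=2\lceil4K\rceil$ has error at most $\varepsilon$. If $\varepsilon\ge2\delta R/\gamma$, this follows from \eqref{t1a}. Otherwise $8LR/(\gamma\delta)<16K^2$, and it follows from \eqref{t1b}. Conversely, Theorem \ref{t4}(ii) and \eqref{t5a} give $\Err(\lfloor\kappa K\rfloor)>\varepsilon$, so $N(\varepsilon)\ge\kappa K$.

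Let $\varepsilon<\delta R/\gamma$, and put $Q=\min\{(\delta R/(\gamma\varepsilon))^2,K\}\ge1$. Run Algorithm \ref{a2} with $m=\lceil16Q\rceil$, which takes $O(nQ/r)$ calls. If $Q=K$, the second bound in \eqref{t2a} is at most $\varepsilon$. Otherwise each term of the first bound is at most $\varepsilon/2$, because $\ell\ge K^2$.

Conversely, suppose first that $\kappa Q\ge1$, and take $m=\lfloor\kappa Q\rfloor$. Then $m(1+\gamma m)^2\le4K^3$ and $c\delta R/(\gamma\sqrt m)\ge2\varepsilon$. Theorem \ref{t4}(iii) and \eqref{t5a} give $N(\varepsilon)\ge m\lfloor n/(4r)\rfloor\gtrsim nQ/r$. If $\kappa Q<1$, Theorem \ref{t4}(i) gives $N(\varepsilon)\ge(n-1)/r\gtrsim nQ/r$. \qed
\end{proof}

\begin{remark}
Estimate \eqref{old} guarantees accuracy $\varepsilon$ only if $\delta\lesssim\gamma\varepsilon/R$. By \eqref{main}, an inexact gradient remains useful up to the larger error $\gamma\varepsilon\sqrt K/R=\gamma^{1/2}L^{1/4}R^{-1/2}\varepsilon^{3/4}$. Beyond that error it does not lower the order of the deterministic complexity.
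\end{remark}

\section*{Conclusion}

We have obtained the following results.
\begin{itemize}
\item At the iteration cost of SESOP, the error $\delta R/\gamma$ is reached in $O(\sqrt{LR/(\gamma\delta)})$ steps. It is then the exact deterministic minimax error until about $n/r$ calls have been made.
\item The non-vanishing term of \eqref{old} can be replaced by a term of order $(\delta R/\gamma)\sqrt{n/k}$, with no knowledge of the parameters.
\item In high dimension, the deterministic complexity is given by \eqref{main} for every noise level.
\end{itemize}
Two questions remain open. We do not determine the complexity below the noise level when $n\ll rK^3\ln n$. For randomized methods, we show that going below that level by a fixed factor takes $\Omega(n/r)$ calls, but not that Theorem \ref{t3} is optimal afterwards. As in \eqref{old}, our estimates do not count the work spent inside the auxiliary problems.

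\begin{thebibliography}{99}
\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In: Flavors of Geometry, MSRI Publications 31, 1997.
\bibitem{CDHS} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming 184, 2020.
\bibitem{Cheng} S. Cheng, G. Wu, J. Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. arXiv:2107.10110.
\bibitem{Dorn} Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
\bibitem{GG} S. Guminov, A. Gasnikov, I. Kuruzov. Accelerated methods for weakly-quasi-convex optimization problems. arXiv:1710.00797.
\bibitem{Hardt} M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR 19(29), 2018.
\bibitem{HSS} O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT 2020, arXiv:1906.11985.
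\bibitem{KA} I. Kuruzov, A. Agafonov, V. Abronin, D. Dvinskikh, A. Gasnikov. Continuized quasar-convex acceleration via an unbiased finite-mixing network oracle. arXiv:2611.04597.
\bibitem{KS} I. Kuruzov, F. Stonyakin. Sequential subspace optimization for quasar-convex optimization problems with inexact gradient. arXiv:2108.06297.
\bibitem{KS2} I. Kuruzov, F. Stonyakin. On some versions of subspace optimization methods with inexact gradient information. arXiv:2407.01051.
\bibitem{NZ} G. Narkiss, M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.
\bibitem{RM} P. Richt\'arik, A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.
\bibitem{RQM} A. Ryabchenko, J. Qian, W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277.
\bibitem{Vasin} A. Vasin, A. Gasnikov, P. Dvurechensky, V. Spokoiny. Accelerated gradient methods with absolute and relative noise in the gradient. arXiv:2102.02921.
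\bibitem{Wu} W. Wu et al. Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230.
\end{thebibliography}

\appendix

\section{Estimate for Weighted Sums}\label{appA}

We prove Lemma \ref{l2}. Put $S=\sum_{t=1}^mtb_t$ and $Z=Dm^{3/2}$. Summation by parts gives
$$
0\le\sum_{t=1}^mt^2(b_t-b_{t+1})=\sum_{t=1}^m(2t-1)b_t-m^2b_{m+1}\le2S-m^2b_{m+1}.
$$
If $S\le Z$, then $m^2b_{m+1}\le2Z$. Otherwise $(S-Z)^2\le S^2-Z^2\le2B(2S-m^2b_{m+1})$, and therefore
$$
m^2b_{m+1}\le2Z+2(S-Z)-\frac{(S-Z)^2}{2B}\le2Z+2B .
$$
Dividing by $m^2$ finishes the proof. \qed

\section{Technical Lemmas for Theorem \ref{t4}}\label{appB}

Define
$$
\varphi(s)=\begin{cases}1-\gamma s,&s\le0,\\(1-s)^2(1+(2-\gamma)s),&0\le s\le1,\\(s-1)^2,&s\ge1,\end{cases}
$$
$$
\chi(s)=\begin{cases}1,&s\le0,\\(1-s)^2(1+2s),&0\le s\le1,\\0,&s\ge1.\end{cases}
$$
Both functions are non-negative and $6$-smooth. The function $\chi$ is non-increasing, with $|\chi'|\le3/2$. On $[0,1]$ we have
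$$
(s-1)\varphi'(s)=(1-s)^2\big(\gamma+3(2-\gamma)s\big),\qquad (s-1)\chi'(s)=6s(1-s)^2 .
$$
Checking the outer pieces directly, we conclude that
\begin{equation}\label{scalar}
(s-1)\varphi'(s)\ge\gamma\varphi(s)\ \ (s\in\R),\qquad (s-1)\chi'(s)\ge\chi(s)\ \ (s\ge1/4).
\end{equation}
Also $(s-1)\chi'(s)\ge0$ for all $s$. All gradients below are locally Lipschitz, so a bound on the Hessian almost everywhere is a smoothness constant.

The function in the next lemma is built from a chain and a separable non-convex term, as in \cite{HSS}. It ignores small trailing coordinates, as the robust chains of \cite{CDHS} do. The additional property we need is (b): the slope along the next coordinate is small enough to be hidden in the gradient error.

\begin{lemma}\label{l3}
Let $M\ge1$ be an integer and $\tau=1/(32(1+2\gamma M))$. There is a function $F:\R^M\to[0,\infty)$ that vanishes at $\mathbf 1=(1,\dots,1)$, is $\gamma$-quasar-convex with respect to $\mathbf 1$, and is smooth with constant $2^{16}(1+\gamma M)^2/M$. Moreover, if $1\le j\le M$ and $|y_i|\le\tau/2$ for all $i\ge j$, then:
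\begin{itemize}
\item[(a)] $\partial_iF(y)=0$ for $i>j$, and $F(y)$, $\nabla F(y)$ do not change when $y_{j+1},\dots,y_M$ are replaced by zeros;
\item[(b)] $|\partial_jF(y)|\le64\gamma$;
\item[(c)] $F(y)\ge1/4$, provided that $j\le M/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sigma=16\gamma$. Define $h$ by $h(0)=0$ and $h'(t)=\sigma\min\{1,(t-\tau)_+/\tau\}$. This function is convex and vanishes for $t\le\tau$. It satisfies $th'(t)\ge h(t)\ge\sigma(t-2\tau)$. Let $\Upsilon(t)=\chi(2t-1)$. With the convention $y_0=1$, put
$$
q(y)=\sum_{i=1}^Mh(y_{i-1}-y_i),\qquad H(y)=q(y)+\frac1M\sum_{i=1}^M\Upsilon(y_i),\qquad F=\Psi(H),
$$
where $\Psi(s)=s^2$ for $s\le2$ and $\Psi(s)=4s-4$ for $s\ge2$. Clearly $F\ge0=F(\mathbf 1)$.

\emph{Quasar-convexity.} Let $U(t)=(t-1)\Upsilon'(t)\ge0$. By \eqref{scalar}, $U(t)\ge\Upsilon(t)$ for $t\ge5/8$. In particular, $U\ge1/2$ on $[5/8,3/4]$. We have
\begin{equation}\label{Dy}
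J:=\langle\nabla H(y),y-\mathbf 1\rangle\ge q(y)+\frac1M\sum_{i=1}^MU(y_i)\ge q(y)\ge H(y)-1 .
\end{equation}
We claim that $J\ge\gamma H/2$. If all $y_i\ge5/8$, then even $J\ge H$.

Otherwise let $j$ be the first index with $y_j<5/8$. Let $i\ge0$ be the last index before $j$ with $y_i>3/4$. The $p=j-i-1$ coordinates between them lie in $[5/8,3/4]$, and the $p+1$ consecutive differences sum to more than $1/8$. Since $2\tau\le1/16$ and $2\sigma\tau\le1/(2M)$, the first inequality in \eqref{Dy} gives
$$
J\ge\sigma\Big(\frac18-2\tau(p+1)\Big)+\frac p{2M}\ge\frac\sigma{16}=\gamma .
$$
Hence $2J\ge\gamma+q\ge\gamma H$, as claimed.

Where $H\le2$, we now get $\langle\nabla F,y-\mathbf 1\rangle=2HJ\ge\gamma F$. Where $H\ge2$, \eqref{Dy} gives $\langle\nabla F,y-\mathbf 1\rangle=4J\ge4(H-1)=F$.

\emph{Smoothness.} The difference operator has norm at most $2$, so $H$ is smooth with constant
$$
\Lambda=\frac{4\sigma}\tau+\frac{24}M\le\frac{2^{12}(1+\gamma M)^2}M .
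$$
Since $H\ge0$, we have $\|\nabla H\|^2\le2\Lambda H$. Now $\nabla F=2\min\{H,2\}\nabla H$. Its derivative has norm at most $4\Lambda+2\cdot4\Lambda=12\Lambda$ almost everywhere.

\emph{Properties} (a)--(c). For $i>j$ we have $y_{i-1}-y_i\le\tau$, so $h$ and $h'$ vanish at these differences. For $i\ge j$ we have $\Upsilon(y_i)=1$ and $\Upsilon'(y_i)=0$. The same is true after the replacement by zeros, which proves (a). Further, $|\partial_jF|=\Psi'(H)h'(y_{j-1}-y_j)\le4\sigma$, which is (b). Finally, $H\ge(M-j+1)/M$ gives (c). \qed
\end{proof}

A subspace call also reveals arbitrarily distant points. The next lemma makes them uninformative. Put
$$
L_0=L/256,\qquad\zeta(x)=\chi(\|x\|/R-2),\qquad W(x)=48L_0(\|x\|-R)_+^2 .
$$

\begin{lemma}\label{l4}
Let $f_0$ be $L_0$-smooth and $\gamma$-quasar-convex with respect to $x^*$, where $f_0(x^*)=0$ and $\|x^*\|\le R$. Then $f=\zeta f_0+W$ is $L$-smooth, has bounded level sets, and is $\gamma$-quasar-convex with respect to $x^*$, with $f^*=0$. Moreover, $f\ge f_0$ for $\|x\|\le2R$, and $f\ge3LR^2/16$ for $\|x\|\ge2R$.
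\end{lemma}

\begin{proof}
Only smoothness and quasar-convexity need an argument. The derivatives of $\zeta$ vanish outside the shell $2R\le\|x\|\le3R$. In the shell $\|x-x^*\|\le4R$, and
$$
f_0\le8L_0R^2,\quad\|\nabla f_0\|\le4L_0R,\quad\|\nabla\zeta\|\le\frac3{2R},\quad\|\nabla^2\zeta\|\le\frac6{R^2}.
$$
The function $W$ is $96L_0$-smooth. Thus $\|\nabla^2f\|\le(1+12+48+96)L_0\le L$ almost everywhere.

In the shell we have $f_0\langle\nabla\zeta,x-x^*\rangle\ge-48L_0R^2\ge-W$. Since $\|x^*\|\le R$, we also have $\langle\nabla W,x-x^*\rangle\ge2W$ everywhere. Therefore $\langle\nabla f,x-x^*\rangle\ge\gamma\zeta f_0+W\ge\gamma f$. \qed
\end{proof}

\section{Proof for Theorem \ref{t4}}\label{appC}

We may assume that $x_0=0$, that the method makes exactly $N$ calls, and, except in (ii), that $\delta>0$. Attach a subspace $V_t$ to call $t$: the requested subspace, or $\Span\{x\}$ for a gradient call at $x$. Treat the output as call $N+1$, with $V_{N+1}=\Span\{\hat x\}$.

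\paragraph{Part (i).}
Let $A=\min\{\delta R/\gamma,LR^2/6\}$. Answer all calls according to the function $A+L\|x\|^2/2$ and the vector field $Lx$. Since $rN+1<n$, some unit vector $a$ is orthogonal to all the resulting $V_t$. Put
$$
f(x)=A\varphi\big(\langle a,x\rangle/R\big)+\frac L2\big\|x-\langle a,x\rangle a\big\|^2 .
$$
This function is $L$-smooth and has bounded level sets. By \eqref{scalar} it is $\gamma$-quasar-convex with respect to $Ra$, and $f^*=0$. On $a^\perp$ we have $f(x)=A+L\|x\|^2/2$ and $\nabla f(x)=Lx-(\gamma A/R)a$. Set $g(x)=Lx$ on $a^\perp$ and $g=\nabla f$ elsewhere. The pair is admissible and agrees with all the answers, and $f(\hat x)\ge A$.

\paragraph{The function for parts (ii) and (iii).}
In (ii), set $m=N+1$. In both parts take $M=2m$, and take $F,\tau$ from Lemma \ref{l3}. For orthonormal vectors $a_1,\dots,a_M$, to be chosen below, define
$$
y_i(x)=\frac{\sqrt M}R\langle a_i,x\rangle,\qquad f(x)=\zeta(x)\,AF(y(x))+W(x),\qquad x^*=\frac R{\sqrt M}\sum_{i=1}^Ma_i .
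$$
Here $0<A\le A_0:=2^{-24}LR^2/(1+\gamma M)^2$. Then $AF(y(x))$ is $L_0$-smooth, $y(x^*)=\mathbf 1$ and $\|x^*\|=R$, so Lemma \ref{l4} applies. Together with Lemma \ref{l3}(c), it shows that
\begin{equation}\label{gap}
f(x)-f^*\ge A/4\quad\text{if }\|x\|\ge2R,\text{ or if }|y_i(x)|\le\tau/2\text{ for all }i\ge m .
\end{equation}

\paragraph{Part (ii).}
Take $A=A_0$ and $g=\nabla f$. When call $j\le m$ is made, choose $a_j$ orthogonal to $a_1,\dots,a_{j-1}$ and to $V_1,\dots,V_j$. Choose the remaining $a_i$ orthogonal to the previous ones and to all $V_t$. This is possible because $n\ge(r+2)m$.

On $V_j$ we have $y_i=0$ for all $i\ge j$. By Lemma \ref{l3}(a), the answer to call $j$ is determined by $a_1,\dots,a_j$, so the construction is consistent. By \eqref{gap} the error is at least $A_0/4$. Since $1+\gamma M\le3(1+\gamma N)$, this proves (ii).

\paragraph{Part (iii).}
Take $A=\min\{A_0,\ \delta R/(64\gamma\sqrt M)\}$. Let $p(y)$ be the least $j\in\{1,\dots,M+1\}$ such that $|y_i|\le\tau/2$ for all $i\ge j$. With $y=y(x)$, define
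$$
g(x)=AF(y)\nabla\zeta(x)+\nabla W(x)+\zeta(x)\frac{A\sqrt M}R\sum_{i<p(y)}\partial_iF(y)\,a_i .
$$
By Lemma \ref{l3}(a), $g$ differs from $\nabla f$ at most by the omitted term with $i=p(y)$. By Lemma \ref{l3}(b), this term has norm at most $64\gamma A\sqrt M/R\le\delta$. So $(f,g)$ is admissible.

We choose one direction per block of calls, as Wu et al.\ \cite{Wu} do for function values. Split the $N+1$ calls into $m$ consecutive blocks of at most $\lfloor n/(4r)\rfloor$ calls. Regard blocks $m+1,\dots,M$ as empty. During block $j$, answer by the formulas for $f$ and $g$ with $y$ replaced by
$$
\bar y=(y_1,\dots,y_{j-1},0,\dots,0).
$$
Since $p(\bar y)\le j$, these answers involve only $a_1,\dots,a_{j-1}$. After the block, choose a unit vector $a_j$ such that:
\begin{enumerate}
\item $a_j$ is orthogonal to $a_1,\dots,a_{j-1}$ and to every $V_t$ of block $j$;
\item $\|\Pi_{V_t}a_j\|\le\tau/(6\sqrt M)$ for every $V_t$ of the earlier blocks.
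\end{enumerate}

Such a vector exists. Indeed, $M\le n/4$, so the first condition leaves a subspace of dimension $d\ge n/2$. Let $a$ be uniform on its unit sphere. For every unit vector $u\in\R^n$ and $\theta>0$, the spherical cap bound \cite[Lemma 2.2]{Ball} gives
$$
\Pr\{|\langle a,u\rangle|>\theta\}\le2e^{-d\theta^2/2}.
$$
Apply it with $\theta=\tau/(6\sqrt{Mr})$ to orthonormal bases of the earlier $V_t$. These contain at most $mn/4\le n^2/4$ vectors in total. The second condition thus fails with probability at most
$$
\frac{n^2}2\exp\Big(-\frac{n\tau^2}{144Mr}\Big)\le\frac12 .
$$
Here we used $M/\tau^2\le2^{15}m(1+\gamma m)^2$ and $C\ge288\cdot2^{15}$.

It remains to check that the answers agree with the final pair. Let $x\in V_t$, where call $t$ is in block $j$. If $\|x\|\ge3R$, then $\zeta(x)=0$ and $\nabla\zeta(x)=0$, so the formulas do not depend on $y$. If $\|x\|\le3R$, the two conditions give $y_j=0$ and $|y_i|\le\tau/2$ for $i>j$. Hence $p(y)=p(\bar y)$. By Lemma \ref{l3}(a), also $F(y)=F(\bar y)$ and $\nabla F(y)=\nabla F(\bar y)$. So all answers are correct.

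The output belongs to a block $j\le m$, so \eqref{gap} applies to it. The error is at least $A/4$, which proves (iii).

\paragraph{Part (iv).}
We may assume that $d:=rN+1<n$. Let $a$ be uniform on the unit sphere of $\R^n$. Put $R'=(1-3\beta)R$, $A=\delta R'/\gamma$ and
$$
f_0(x)=A\varphi\Big(\frac{\langle a,x\rangle-3\beta R}{R'}\Big),\qquad f=\zeta f_0+W,\qquad g=\nabla f+\delta\zeta a .
$$
The function $f_0$ is $\gamma$-quasar-convex with respect to $Ra$, and its smoothness constant is at most $12\delta/(\gamma R)\le L_0$. By Lemma \ref{l4} the pair is admissible. Where $\langle a,x\rangle\le3\beta R$, we have
\begin{equation}\label{affine}
f_0(x)=A+\delta(3\beta R-\langle a,x\rangle),\qquad g=f_0\nabla\zeta+\nabla W .
\end{equation}

Fix the random seed of the method, and simulate it using \eqref{affine} at all points. The answer to call $t$ then depends on $a$ only through $\Pi_{V_t}a$. Orthonormalize the requested directions as they appear, including the output, and extend them to $d$ vectors $u_1,\dots,u_d$. Each $u_i$ is determined by the numbers $\langle a,u_l\rangle$ with $l<i$. Given these numbers, the rest of $a$ is uniform on a sphere in the orthogonal complement of $u_1,\dots,u_{i-1}$. So $(\langle a,u_i\rangle)_{i\le d}$ has the law of the first $d$ coordinates of $a$.

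For $V=\Span\{u_1,\dots,u_d\}$ we get $\E\|\Pi_Va\|^2=d/n$. By Markov's inequality, $\|\Pi_Va\|\le\beta$ with probability at least $1-d/(\beta^2n)$. On this event, every $x\in V$ with $\|x\|\le3R$ satisfies $\langle a,x\rangle\le3\beta R$. The simulation then coincides with the true run, and $f(\hat x)\ge\min\{A,3LR^2/16\}=A$. Averaging over the seed and then fixing a suitable $a$ proves (iv). \qed

\end{document}
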